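\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\SDLCP}{\mathrm{SDLCP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\re}{Re}

\title{Almost Everywhere Solvability and the Size of Complementary Solutions for Multiplicative Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

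\begin{abstract}
For a real $n\times n$ matrix $A$, consider the semidefinite linear complementarity problems of the map $M_A(X)=AXA^T$. Sivakumar showed that, for $A$ of rank one, feasible but unsolvable instances exist exactly when $A$ is not symmetric. We find the dimension of the set of such instances for every $A$. It follows that almost every feasible instance is solvable if and only if $\rank A\le1$ or $A+A^T$ is nonzero and semidefinite. We then bound the solutions from below. If $A$ and $A^{-1}$ have bounded norms and $A+A^T$ is semidefinite of rank $s$, with $1\le s\le cn$, then the solution of a Gaussian instance has norm at least $ce^{cn/s}$ with probability tending to one. Here $c>0$ depends only on the norm bounds. An explicit family shows that the order $n/s$ is best possible in the underlying deterministic inequality.
\end{abstract}

\section{Introduction}
A linear map on symmetric matrices has the $Q_0$-property if its semidefinite complementarity problem is solvable whenever it is feasible. Sivakumar \cite{siv} proved that, for $A$ of rank one, $M_A(X)=AXA^T$ has this property if and only if $A$ is symmetric, and he gave a symmetric counterexample of rank two. We ask how far the positive result extends when a null set of instances may be discarded, and how large the solutions must then be. Our first result gives the dimension of the set of counterexamples for every real $A$. For nonsymmetric $A$ of rank one, this set has codimension one. For every other $A$ with $A+A^T$ indefinite, it has interior points. When $A+A^T$ is semidefinite of rank $s<\rank A$, its codimension is exactly $s$. Thus a symmetric part of rank one already makes almost every feasible instance solvable. Our second result limits what this solvability provides. If $A$ is nonsingular and well conditioned, and $A+A^T$ is semidefinite of rank $s\geq1$ small compared with $n$, then a typical instance has feasible points of bounded norm, but its only solution is exponentially large in $n/s$.

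\section{Setting, Notation and Preliminaries}
\subsection{The semidefinite linear complementarity problem}
The space $\Sn$ of real symmetric matrices of order $n$ has dimension $d:=n(n+1)/2$ and inner product $\langle X,Y\rangle=\tr(XY)$. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order, and $\mathcal R(\cdot)$, $\mathcal N(\cdot)$ and $(\cdot)^\dag$ to the range, null space and Moore--Penrose inverse. We use the Euclidean norm for vectors and the spectral norm for matrices; $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues are counted with algebraic multiplicity.

\begin{definition}
Let $A\in\R^{n\times n}$ and $Q\in\Sn$. A matrix $X\in\Sn$ is \emph{feasible} for $\SDLCP(M_A,Q)$ if
\[
X\succeq0\quad\text{and}\quad W:=AXA^T+Q\succeq0 .
\]
It is a \emph{solution} if also $\langle X,W\rangle=0$, or equivalently $WX=0$. We call $Q$ feasible, or solvable, when such an $X$ exists, and we set
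\[
\U(A):=\{Q\in\Sn:\ Q\text{ is feasible but not solvable}\}.
\]
\end{definition}

The $Q_0$-property means that $\U(A)=\emptyset$, and the \emph{$Q$-property} means that every $Q$ is solvable. Throughout, $S:=A+A^T$. Three observations will be used freely.
\begin{enumerate}
\item Since $M_{-A}=M_A$, a semidefinite $S$ may be taken to be positive semidefinite.
\item If $A$ is nonsingular, then $\|Q\|A^{-1}A^{-T}$ is feasible for every $Q$.
\item For nonsingular $G$, the map $X\mapsto G^{-T}XG^{-1}$ carries the feasible points and the solutions for $(A,Q)$ onto those for $(GAG^T,GQG^T)$.
\end{enumerate}

\subsection{Dimension}
By the Tarski--Seidenberg theorem, $\U(A)$ is semialgebraic. When it is nonempty, we put $\codim\U(A):=d-\dim\U(A)$. We need the following standard facts \cite{bcr}. A semialgebraic set has interior points if its codimension is zero, and has measure zero otherwise. If a semialgebraic map has fibres of dimension at most $j$, then the dimension of its domain exceeds that of its image by a number between $0$ and $j$. In particular, a map with finite fibres preserves dimension.

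\subsection{The multiplicative map}
Let $Q$ be nonsingular with $k$ negative eigenvalues, and let $V\in\R^{n\times j}$ satisfy $V^TQV\prec0$. The matrix
\[
Q_V:=Q-QV(V^TQV)^{-1}V^TQ
\]
annihilates $\mathcal R(V)$ and agrees with $Q$ on the complementary subspace $\mathcal N(V^TQ)$. By Sylvester's law of inertia,
\begin{equation}\label{inertia}
Q_V\succeq0\iff j=k\iff Q\text{ is positive definite on }\mathcal N(V^TQ).
\end{equation}
This leads to a description of solutions by subspaces, of the kind familiar for Riccati equations \cite{lr}.

\begin{proposition}\label{sub}
Let $Q$ be nonsingular with $k$ negative eigenvalues. Then $X\mapsto\mathcal R(X)$ is a bijection from the solutions of $\SDLCP(M_A,Q)$ onto the $k$-dimensional subspaces $\V$ such that $Q$ is negative definite on $\V$ and $A\V=Q\V$. If the columns of $V$ form a basis of $\V$ and $QV=AV\Lambda$, then the corresponding solution is
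\begin{equation}\label{formula}
X=-V\Lambda(V^TQV)^{-1}\Lambda^TV^T ,
\end{equation}
which is read as $X=0$ when $k=0$.
\end{proposition}
\begin{proof}
Write a solution as $X=UU^T$ with $U$ of full column rank, and set $B:=U^TAU$. The equation $WU=0$ reads $QU=-AUB^T$. Since $QU$ has full column rank, $B$ is nonsingular. Hence $\mathcal R(AU)=\mathcal R(QU)$ and $U^TQU=-BB^T\prec0$. Moreover,
\[
W=Q+QU(BB^T)^{-1}U^TQ=Q_U ,
\]
so $U$ has $k$ columns by \eqref{inertia}. The matrix $AXA^T=Q_U-Q$ depends only on $\mathcal R(X)$, and $A$ is injective on this subspace. Thus $\mathcal R(X)$ determines $X$.

Conversely, let $V$ and $\Lambda$ be as stated. Then $\Lambda$ is nonsingular, so \eqref{formula} defines a positive semidefinite matrix with range $\V$. It gives $W=Q_V\succeq0$ and $WX=0$.
\end{proof}

\begin{proposition}\label{one}
Let $P\in\Sn$ be nonsingular with exactly one negative eigenvalue, and let $Q=P^{-1}$.
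\begin{enumerate}
\item If $u^TPu<0$ for some $u\in\mathcal R(A)$, then $Q$ is feasible.
\item $Q$ is solvable if and only if $APz=\mu z$ for some real $\mu\ne0$ and some $z\in\R^n$ with $z^TPz<0$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $u=Aw$, then $X=-ww^T/(u^TPu)$ gives $W=Q_{Pu}\succeq0$.

2. Apply Proposition \ref{sub} to the line spanned by $Pz$.
\end{proof}

The main results are as follows.
\begin{itemize}
\item \textbf{Theorems \ref{rankone}, \ref{open} and \ref{codim}} give this table, which covers every real square matrix.
\[
\begin{array}{l|l|l}
S=A+A^T&\text{rank condition}&\U(A)\\ \hline
\text{indefinite}&\rank A=1&\text{codimension }1\\
\text{indefinite}&\rank A\ge2&\text{codimension }0\\
\text{semidefinite}&\rank S<\rank A&\text{codimension }\rank S\\
\text{semidefinite}&\rank S=\rank A&\text{empty}
\end{array}
\]
\item \textbf{Theorems \ref{lower} and \ref{random}} give deterministic and probabilistic lower bounds on the norm of the solution, when $A$ is nonsingular and $S$ is semidefinite of small positive rank. Example \ref{sharp} shows that the exponent in the deterministic bound has the right order.
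\end{itemize}

We now place these among earlier results. The $Q$-property for linear maps on $\Sn$ was studied by Gowda and Song \cite{gs}. For $M_A$, it is equivalent to definiteness of $S$. This is due to Balaji and Parthasarathy \cite{bp} for normal $A$, and to Balaji \cite{bal} in general. Rank-one linear maps with the $Q$-property are characterized in \cite{pgs}. The closest work is \cite{siv}, which treats the $Q_0$-property. These papers decide whether an unsolvable instance exists. To our knowledge, neither the dimension of $\U(A)$ nor the growth of the solutions with $n$ has been determined before.

Two of our tools come from control theory. The proof of Theorem \ref{gram} uses the argument of the inertia theorem of Chen \cite{chen} and Wimmer \cite{wim}, and the classical use of inverse Gramians to solve homogeneous Riccati equations (see \cite{lr} for background). Also, a Lyapunov equation with a right-hand side of low rank is known to have an ill-conditioned solution when its coefficient is symmetric, normal or of another special form, under suitable spectral conditions \cite{pen,mr,bt}. We borrow the Cayley transform argument of that literature. Our coefficient need not be close to normal, so we combine the argument with a determinant estimate.

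\section{$\U(A)$ has interior points when $A+A^T$ is indefinite, except in rank one}
If $A=xy^T$, then $S$ is indefinite exactly when $x$ and $y$ are linearly independent. In that case $\U(A)\neq\emptyset$ by \cite[Theorem 3.1]{siv}. We first show that none of these counterexamples is stable under perturbation of $Q$.

\begin{theorem}\label{rankone}
Let $A=xy^T$ with $x,y$ linearly independent. A feasible nonsingular $Q\nsucceq0$ is solvable if and only if $y^TQ^{-1}x\ne0$. Moreover, $\codim\U(A)=1$.
\end{theorem}
\begin{proof}
Feasibility gives $Q+\lambda xx^T\succeq0$ for some $\lambda$. By \cite[Theorems 4.1 and 4.2]{siv}, this and $Q\nsucceq0$ imply that $Q$ has exactly one negative eigenvalue and that $x^TQ^{-1}x<0$. An eigenvector of $AQ^{-1}$ with a nonzero eigenvalue must be a multiple of $x$, and $AQ^{-1}x=(y^TQ^{-1}x)x$. The first assertion now follows from Proposition \ref{one}.

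Thus $\U(A)$ lies in the zero set of the nonzero polynomial $\det Q\cdot y^T(\operatorname{adj}Q)x$, and its codimension is at least one. For the reverse inequality, use a congruence to arrange that $x=e_1$ and $y=e_2$. By Proposition \ref{one}, $P^{-1}\in\U(A)$ for all $P$ near $\diag(-1,1,\dots,1)$ with $p_{12}=0$. These matrices form a set of dimension $d-1$.
\end{proof}

For higher rank, we build the counterexamples on a suitable plane.

\begin{proposition}\label{plane}
If $S$ is indefinite and $\rank A\ge2$, then there is $Z\in\R^{n\times2}$ with
\[
Z^TAZ=\begin{pmatrix}0&a\\ b&0\end{pmatrix},\qquad ab\ne0,\quad a+b\ne0 .
\]
\end{proposition}
\begin{proof}
We claim that the polynomial $Z\mapsto\det(Z^TAZ)$ is not identically zero. Suppose that it is. Choose $x$ with $\alpha:=x^TAx\ne0$, and put $A':=A-\alpha^{-1}Axx^TA$. Taking $Z=(x\ \ y)$ shows that $y^TA'y=0$ for all $y$, so $A'$ is skew-symmetric. Also, $A'x=0$, and $A'\ne0$ because $\rank A\ge2$. Hence the bilinear form of $A'$ is nonzero on the hyperplane $\{y:x^TAy=0\}$, which is complementary to $x$. On this hyperplane it coincides with the form of $A$. So some $Z^TAZ$ is a nonzero skew-symmetric matrix of order two. Its determinant is positive, a contradiction.

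The matrices $Z$ with $Z^TSZ$ indefinite form a nonempty open set. By the claim, one of them has $Z^TAZ$ nonsingular. Replace its columns by two independent vectors of $\mathcal R(Z)$ at which the quadratic form of $S$ vanishes.
\end{proof}

\begin{theorem}\label{open}
If $S$ is indefinite and $\rank A\ge2$, then $\U(A)$ contains a nonempty open subset of $\Sn$.
\end{theorem}
\begin{proof}
Take $Z$ from Proposition \ref{plane}, and let $C:=Z^TAZ$. Let $\tau=\pm1$ be the sign of $1+b/a$, and set $D:=\tau\diag(1,-1)$. A real eigenvector $w$ of $CD$ satisfies $bw_1^2+aw_2^2=0$. Therefore
\begin{equation}\label{pos}
w^TDw=\tau(1+b/a)w_1^2>0\quad\text{for every real eigenvector $w$ of $CD$.}
\end{equation}
Define $P_\varepsilon:=ZDZ^T+\varepsilon I$. For small $\varepsilon>0$, this matrix is nonsingular with exactly one negative eigenvalue. Since $C$ is nonsingular, there is $u\in\mathcal R(AZ)$ with $(Z^Tu)^TD(Z^Tu)<0$. Then $u^TP_\varepsilon u<0$ for small $\varepsilon$.

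We claim that, for all small $\varepsilon>0$, every real eigenvector $z$ of $AP_\varepsilon$ has $z^TP_\varepsilon z>0$. Otherwise, there are $\varepsilon_j\downarrow0$, unit vectors $z_j$ and real numbers $\mu_j$ with
\[
AP_{\varepsilon_j}z_j=\mu_jz_j,\qquad z_j^TP_{\varepsilon_j}z_j\le0 .
\]
Put $w_j:=Z^Tz_j$. The inequality says that $w_j^TDw_j+\varepsilon_j\le0$, whence $\|w_j\|\ge\sqrt{\varepsilon_j}$. Multiplying the equation by $Z^T/\|w_j\|$ gives
\[
CD\frac{w_j}{\|w_j\|}+\frac{\varepsilon_j}{\|w_j\|}Z^TAz_j=\mu_j\frac{w_j}{\|w_j\|}.
\]
The second term tends to zero, so the $\mu_j$ are bounded. A limit point $w$ of $w_j/\|w_j\|$ is then a real eigenvector of $CD$ with $w^TDw\le0$. This contradicts \eqref{pos} and proves the claim.

Fix a small $\varepsilon$. By compactness of the unit sphere, the property in the claim persists for all $P$ near $P_\varepsilon$. So do the inertia and the inequality $u^TPu<0$. By Proposition \ref{one}, $P^{-1}\in\U(A)$ for all these $P$.
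\end{proof}

\section{$\U(A)$ is empty or has codimension $\rank(A+A^T)$ when $A+A^T$ is semidefinite}
We start with a nonsingular $A$ such that $S\succeq0$. For $Q\in\Sn$, write
\[
F:=A^{-1}Q .
\]
Since $Q=AF=F^TA^T$, we have
\begin{equation}\label{lyap}
F^TQ+QF=F^TSF .
\end{equation}
Let $\Z(A)$ be the set of all $Q$ for which $F$ has a complex eigenvector $v$ with $Sv=0$, and put
\[
\Gamma(Q):=\int_0^1e^{tF^T}Se^{tF}\,dt .
\]
By analyticity, $Se^{tF}v$ vanishes on an interval exactly when $SF^jv=0$ for all $j\ge0$. Such vectors $v$ form the largest $F$-invariant subspace of $\mathcal N(S)$. Hence $Q\notin\Z(A)$ if and only if $\Gamma(Q)\succ0$. In particular, $\Z(A)$ is closed.

\begin{theorem}\label{gram}
Let $A$ be nonsingular, $S\succeq0$ and $Q\notin\Z(A)$. Then $Q$ is solvable. If $Q$ is also nonsingular, the solution is unique and equals
\begin{equation}\label{gramian}
X=VH^{-1}V^T,\qquad H:=\int_0^\infty V^Te^{tF^T}Se^{tF}V\,dt\succ0 .
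\end{equation}
Here the columns of $V$ form an orthonormal basis of the real spectral subspace $\V_-$ of $F$ for the open left half-plane. With $\Lambda$ defined by $FV=V\Lambda$, we have
\begin{equation}\label{HL}
H\Lambda=-V^TA^TV,\qquad H\Lambda+\Lambda^TH=-V^TSV .
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Case 1: $Q$ is nonsingular.} If $Fv=\lambda v$ with $v\neq0$, then \eqref{lyap} gives
\begin{equation}\label{eig}
2(\re\lambda)\,v^*Qv=|\lambda|^2v^*Sv>0 .
\end{equation}
So $F$ has no eigenvalue on the imaginary axis. Hence $\R^n=\V_-\oplus\V_+$, where $\V_+$ is the spectral subspace for the right half-plane. Again by \eqref{lyap},
\[
\frac{d}{dt}\,(e^{tF}v)^TQ(e^{tF}v)=(e^{tF}Fv)^TS(e^{tF}Fv).
\]
For real $v\ne0$, the right side is nonnegative and vanishes on no interval. Integration over $[0,\infty)$ shows that $Q$ is negative definite on $\V_-$, with
\begin{equation}\label{VQV}
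V^TQV=-\Lambda^TH\Lambda .
\end{equation}
Integration over $(-\infty,0]$ shows that $Q$ is positive definite on $\V_+$. Thus $\dim\V_-$ is the number of negative eigenvalues of $Q$. Since $QV=AV\Lambda$ with $\Lambda$ nonsingular, Proposition \ref{sub} applies, and \eqref{formula} becomes \eqref{gramian}. Substituting $QV=AV\Lambda$ in \eqref{VQV} gives $V^TAV=-\Lambda^TH$, and hence \eqref{HL}.

Any subspace $\V$ as in Proposition \ref{sub} is $F$-invariant. By \eqref{eig}, the eigenvalues of $F$ on $\V$ lie in the left half-plane. So $\V\subseteq\V_-$, with equality by dimension. This proves uniqueness.

\medskip\noindent
\textbf{Case 2: $Q$ is singular.} Choose nonsingular $Q_j\notin\Z(A)$ converging to $Q$. In \eqref{gramian} we have $H\succeq V^T\Gamma V$, so their solutions satisfy $\|X_j\|\le\|\Gamma(Q_j)^{-1}\|$. These bounds converge to $\|\Gamma(Q)^{-1}\|$. Any limit point of the $X_j$ solves $\SDLCP(M_A,Q)$.
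\end{proof}

We can now complete the table.

\begin{theorem}\label{codim}
Let $A\in\R^{n\times n}$, and let $S$ be semidefinite of rank $s$. Then $s\le\rank A$. If $s<\rank A$, then $\U(A)$ is nonempty and $\codim\U(A)=s$. If $s=\rank A$, then $\U(A)=\emptyset$.
\end{theorem}
\begin{proof}
The case $A=0$ is clear, so let $A\ne0$ and $S\succeq0$.

\medskip\noindent
\textbf{Step 1: Reduction to nonsingular $A$.} If $Av=0$, then $v^TSv=0$, so $Sv=0$ and $A^Tv=0$. Hence $s\le\rank A$, and in a suitable orthonormal basis $A=A_1\oplus0$ with $A_1$ nonsingular. Partition $Q$ accordingly. The blocks $Q_{12}$ and $Q_{22}$ are also blocks of $W$, so feasibility requires
\begin{equation}\label{blocks}
Q_{22}\succeq0,\qquad \mathcal R(Q_{12}^T)\subseteq\mathcal R(Q_{22}).
\end{equation}
Assume \eqref{blocks}, and put
\[
G:=\begin{pmatrix}I&-Q_{12}Q_{22}^\dag\\0&I\end{pmatrix},\qquad \widehat Q:=Q_{11}-Q_{12}Q_{22}^\dag Q_{12}^T .
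\]
Then $GAG^T=A$ and $GQG^T=\widehat Q\oplus Q_{22}$. For this congruent instance,
\[
W=(A_1X_{11}A_1^T+\widehat Q)\oplus Q_{22},
\]
so it is feasible. If $X$ solves it, then $X_{11}$ solves $\SDLCP(M_{A_1},\widehat Q)$. Conversely, a solution $X_{11}$ of the latter gives the solution $X_{11}\oplus0$.

Therefore $Q\mapsto(\widehat Q,Q_{12},Q_{22})$ is a semialgebraic bijection from $\U(A)$ onto the product of $\U(A_1)$ with the set \eqref{blocks}. The second factor has full dimension. So $\U(A)$ and $\U(A_1)$ are both empty or have the same codimension.

From now on $A$ is nonsingular, and Theorem \ref{gram} gives $\U(A)\subseteq\Z(A)$. If $s=n$, then $\Z(A)$ is empty and we are done. Let $s<n$.

\medskip\noindent
\textbf{Step 2: $\dim\U(A)\le d-s$.} Define
\[
\mathcal I:=\{(v,\lambda,Q):\ v\in\mathcal N(S),\ \|v\|=1,\ \lambda\in\R,\ Qv=\lambda Av\}.
\]
The pairs $(v,\lambda)$ form a manifold of dimension $n-s$, and $Q\mapsto Qv$ maps $\Sn$ onto $\R^n$. Hence $\mathcal I$ is a smooth semialgebraic manifold of dimension $(n-s)+(d-n)=d-s$. Its projection to $\Sn$ contains every member of $\Z(A)$ that arises from a real eigenvalue.

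For a nonreal eigenvalue $\lambda$, normalize the eigenvector $v$ so that one coordinate equals $1$. The pairs $(v,\lambda)$ with $Sv=0$ depend on $2(n-s)$ real parameters. The real and imaginary parts of $v$ are independent, so $Qv=\lambda Av$ prescribes $Q$ on a plane. This leaves at most $\binom{n-1}{2}=d-2n+1$ parameters for $Q$. Thus this part of $\Z(A)$ has dimension at most $d-2s+1$, which is at most $d-s$ when $s\ge1$. When $s=0$, the asserted bound is trivial.

\medskip\noindent
\textbf{Step 3: $\dim\U(A)\ge d-s$.} Let $\mathcal I_0$ be the open subset of $\mathcal I$ on which $\lambda<0$, the matrix $Q$ is nonsingular with exactly one negative eigenvalue, and $\rank(Q-\lambda A)=n-1$.

This set is nonempty. Take a unit vector $v\in\mathcal N(S)$. The vector $a:=Av$ is nonzero and orthogonal to $v$. Put
\[
Q:=I-vv^T-av^T-va^T ,
\]
so that $Qv=-Av$. In an orthonormal basis beginning with $v$ and $a/\|a\|$, this matrix is
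\[
\begin{pmatrix}0&-\|a\|\\-\|a\|&1\end{pmatrix}\oplus I .
\]
Also, $w^T(Q+A)w\ge\|w\|^2$ for $w\perp v$, so $Q+A$ has rank $n-1$. Hence $(v,-1,Q)\in\mathcal I_0$.

By the rank condition, the projection of $\mathcal I_0$ to $\Sn$ has finite fibres, so its image has dimension $d-s$. It remains to show that $Q$ is not solvable for any $(v,\lambda,Q)\in\mathcal I_0$. If it were, Proposition \ref{sub} would give $u$ and $\lambda'$ with $Qu=\lambda'Au$ and $u^TQu<0$. As $u^TAu\ge0$, we get $\lambda'<0$. Since $A^Tv=-Av$,
\[
\lambda\,u^TAv=u^TQv=v^TQu=\lambda'\,v^TAu=-\lambda'\,u^TAv .
\]
But $\lambda+\lambda'<0$, so $u^TAv=0$ and $u^TQv=0$. Now \eqref{inertia} gives $v^TQv>0$, whereas $v^TQv=\lambda v^TAv=0$. This contradiction finishes the proof.
\end{proof}

\begin{corollary}\label{ae}
For $A\in\R^{n\times n}$, the following are equivalent.
\begin{enumerate}
\item Almost every feasible $Q$ is solvable.
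\item Every feasible $Q$ is a limit of solvable ones.
\item Either $\rank A\le1$, or $A+A^T$ is nonzero and semidefinite.
\end{enumerate}
\end{corollary}
\begin{proof}
The feasible matrices form a convex cone with nonempty interior, so the first statement implies the second. The second implies that the semialgebraic set $\U(A)$ has no interior points, which gives the first. The equivalence with the third follows from Theorems \ref{rankone}, \ref{open} and \ref{codim}.
\end{proof}

\begin{example}
Let $A_0=\begin{pmatrix}0&1\\-1&1\end{pmatrix}$, so that $S=\diag(0,2)$ and $\Z(A_0)=\{Q:q_{11}=0\}$. Every $Q$ with $q_{11}\ne0$ is solvable. By Step 3, no $Q$ with $q_{11}=0$ and $q_{12}>0$ is solvable. More generally, for $1\le s\le n-1$, the matrix $A=A_0\oplus I_{s-1}\oplus0$ of order $n$ has $\codim\U(A)=s$. Thus, for $n\geq2$, the set of counterexamples can have codimension as large as $n-1$. By the table, it cannot be thinner unless it is empty.
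\end{example}

\section{Typical solutions are large when $A$ is well conditioned and $A+A^T$ is semidefinite of small positive rank}
If $S\succ0$, solutions have a bound that does not depend on the dimension. Indeed, let $x$ be a unit eigenvector of a solution $X\neq0$ for the eigenvalue $\|X\|$. The equation $Wx=0$ gives $XA^Tx=-Fx$. Hence $\|X\|\,x^TAx=-x^TFx$, and so $\|X\|\le2\|F\|\,\|S^{-1}\|$. We show that the behaviour is very different when $S$ has small rank.

\begin{theorem}\label{lower}
Let $A$ be nonsingular with $S\succeq0$ of rank $s\ge1$, and let $Q\notin\Z(A)$ be nonsingular. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F=A^{-1}Q$. Suppose that $\theta,\sigma>0$ satisfy the following conditions.
\begin{enumerate}
\item $\sum_{\re\lambda_i<0}|\re\lambda_i|\ge\theta n\|F\|$.
\item At most $\theta n/6$ singular values of $F$ are smaller than $\sigma$.
\item $s\le\theta n/6$.
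\end{enumerate}
Then the unique solution of $\SDLCP(M_A,Q)$ satisfies
\[
\|X\|\ge\frac{\sigma}{\|A\|}\exp\Bigl(\frac{\theta^2n}{15s}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $V$, $\Lambda$ and $H$ be as in Theorem \ref{gram}, and let $k\le n$ be the order of $H$. Then $\|X\|=\|H^{-1}\|$. Set
\[
L:=\frac{\Lambda}{2\|F\|},\qquad T:=(I-L)(I+L)^{-1},\qquad m:=\Bigl\lfloor\frac{\theta n}{6s}\Bigr\rfloor,
\]
and let $\kappa:=\max\{1,\|X\|\|A\|/\sigma\}$. We have $\|L\|\le1/2$ and $\|T\|\le3$. By the third condition, $m\ge\theta n/(12s)$. We estimate $|\det T^m|$ from both sides.

By \eqref{HL}, the matrix
\[
T^THT-H=-2(I+L)^{-T}(L^TH+HL)(I+L)^{-1}
\]
has rank at most $s$. Therefore
\begin{equation}\label{tele}
(T^m)^THT^m-H=\sum_{j=0}^{m-1}(T^j)^T(T^THT-H)T^j
\end{equation}
has rank at most $ms\le\theta n/6$. By the second condition, there is a subspace $E\subseteq\R^n$ of codimension at most $\theta n/6$ on which $\|F^{-1}w\|\le\|w\|/\sigma$. Let $v$ lie in the null space of \eqref{tele}, with $Vv\in E$. By \eqref{HL}, $H=-V^TA^TF^{-1}V$. Hence
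\[
\|T^mv\|^2\le\|H^{-1}\|\,(T^mv)^THT^mv=\|X\|\,v^THv\le\kappa\|v\|^2 .
\]
These vectors $v$ form a subspace of $\R^k$ of codimension at most $\theta n/3$. By the Courant--Fischer theorem, at most $\theta n/3$ singular values of $T^m$ exceed $\sqrt\kappa$. None exceeds $3^m$. Since $\log3<6/5$,
\begin{equation}\label{up}
m\log|\det T|\le\frac n2\log\kappa+\frac25\,m\theta n .
\end{equation}

On the other hand, each eigenvalue $z$ of $L$ has $|z|\le1/2$ and $\re z<0$, so
\[
\log\Bigl|\frac{1-z}{1+z}\Bigr|=\operatorname{artanh}\frac{2|\re z|}{1+|z|^2}\ge\frac85|\re z| .
\]
Summing and using the first condition gives $\log|\det T|\ge\frac45\theta n$. Together with \eqref{up}, this yields
\[
\log\kappa\ge\frac45\,m\theta\ge\frac{\theta^2n}{15s}>0 .
\]
Thus $\kappa=\|X\|\|A\|/\sigma$, and the bound follows.
\end{proof}

The first two conditions hold for most $Q$. Let $Q=(G+G^T)/\sqrt{2n}$, where $G$ is an $n\times n$ matrix of independent standard normal variables. This is the normalized Gaussian orthogonal ensemble (GOE); its direction $Q/\|Q\|_F$ is uniform on the unit sphere of $\Sn$. We use three known facts.
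\begin{itemize}
\item As $n\to\infty$, $\|Q\|\to2$ in probability. The empirical eigenvalue distribution converges weakly, in probability, to the law with density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$ \cite[Chapter 2]{agz}.
\item $|\det Q|^{2/n}\to e^{-1}$ in probability. This follows from the central limit theorem for $\log|\det Q|$ in \cite{tv}.
\item Every polynomial $f$ on $\Sn$ satisfies $\operatorname{Var}f(Q)\le\frac2n\,\mathbb E\|\nabla f(Q)\|_F^2$. This is the Gaussian Poincar\'e inequality \cite[Chapter 3]{blm}.
\end{itemize}

\begin{theorem}\label{random}
For every $\beta\ge1$ there are $c>0$ and a sequence $\varepsilon_n\to0$ with the following property. Let $A\in\R^{n\times n}$ be nonsingular with $\|A\|\le\beta$ and $\|A^{-1}\|\le\beta$. Let $A+A^T$ be semidefinite of rank $s$, where $1\le s\le cn$. If $Q$ is drawn from the normalized GOE, then $\SDLCP(M_A,Q)$ almost surely has a unique solution $X$, and
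\[
\mathbb P\bigl(\|X\|\ge c\,e^{cn/s}\bigr)\ge1-\varepsilon_n .
\]
\end{theorem}
\begin{proof}
Take $S\succeq0$. By Step 2 of the proof of Theorem \ref{codim}, $\Z(A)$ has measure zero. So Theorem \ref{gram} gives a unique solution almost surely.

Write $B:=A^{-1}$, so that $F=BQ$. From $\mathbb E\,q_{ij}q_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/n$ we obtain
\[
\mathbb E\tr F=0,\qquad \mathbb E\tr F^2=\frac{\tr(BB^T)+(\tr B)^2}{n}\ge0 .
\]
The gradients of $\tr F$ and $\tr F^2$ have Frobenius norms at most $\beta\sqrt n$ and $2\beta^2\|Q\|_F$. Since $\mathbb E\|Q\|_F^2=n+1$, their variances are at most $2\beta^2$ and $16\beta^4$.

Put $\theta:=1/(288\beta^4)$. By Chebyshev's inequality and the facts above, the following hold outside an event of probability at most $\varepsilon_n$, where $\varepsilon_n\to0$ depends only on $\beta$:
\[
\|Q\|\le3,\qquad|\det Q|^{2/n}\ge\frac13,\qquad\tr F\le\frac{n}{48\beta^3},\qquad\tr F^2\ge-\frac{n}{12\beta^2},
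\]
and at most $\theta n/6$ eigenvalues of $Q$ lie in $[-\theta/6,\theta/6]$. For the last statement, note that the limiting density is at most $1/\pi<1/2$.

Assume all of these. The arithmetic-geometric mean inequality gives $\sum|\lambda_i|^2\ge n|\det F|^{2/n}\ge n/(3\beta^2)$. Therefore
\[
\sum_i(\re\lambda_i)^2=\frac12\Bigl(\sum_i|\lambda_i|^2+\tr F^2\Bigr)\ge\frac{n}{8\beta^2}.
\]
Since $\|F\|\le3\beta$, it follows that $\sum|\re\lambda_i|\ge n/(24\beta^3)$. Hence
\[
\sum_{\re\lambda_i<0}|\re\lambda_i|=\frac12\Bigl(\sum_i|\re\lambda_i|-\tr F\Bigr)\ge\frac{n}{96\beta^3}\ge\theta n\|F\| .
\]
This is the first condition of Theorem \ref{lower}. Because $Q=AF$, the second holds with $\sigma:=\theta/(6\beta)$. Take $c:=\theta^2/15$. Then $c\le\theta/6$, so the third condition holds, and $c\le\sigma/\|A\|$. Theorem \ref{lower} now gives the result.
\end{proof}

On the same event, $\|Q\|A^{-1}A^{-T}$ is a feasible point of norm at most $3\beta^2$. The growth is therefore forced by complementarity alone.

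We close with explicit instances of bounded condition number whose solutions have norm $e^{\Theta(n/s)}$. The tridiagonal pattern is that of the Schwarz matrices of stability theory.

\begin{example}\label{sharp}
Let $\ell$ be even, and let $b_i=2$ for odd $i$ and $b_i=1$ for even $i$. Define matrices of order $\ell$ by
\[
B:=e_1e_1^T+\sum_{i=1}^{\ell-1}b_i(e_ie_{i+1}^T-e_{i+1}e_i^T),\qquad Q:=\diag(1,-1,\dots,1,-1).
\]
The terms with odd $i$ add up to twice an orthogonal matrix, and the remaining terms add up to a matrix of norm one. So the singular values of $B$ lie in $[1,3]$. Let $A:=B^{-1}$. We show that $\SDLCP(M_A,Q)$ has a unique solution and that
\begin{equation}\label{two}
3^{\ell-2}\le\|X\|\le2\cdot144^{\ell}.
\end{equation}

The matrix $F=BQ$ is symmetric and tridiagonal, with nonzero entries next to the diagonal. Its eigenvalues have moduli in $[1,3]$, and its eigenvectors have nonzero first coordinates. By \eqref{lyap},
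\[
F^TSF=Q(B+B^T)Q=2e_1e_1^T .
\]
Hence $S\succeq0$ has rank one and $Q\notin\Z(A)$. Theorem \ref{gram} applies. Here $\Lambda$ is symmetric of order $k=\ell/2$, with spectrum in $[-3,-1]$, and $\|H\|\le1$ by \eqref{HL}.

For the lower bound, put $T:=(2I+\Lambda)(2I-\Lambda)^{-1}$, so that $\|T\|\le1/3$. As in \eqref{tele}, the matrix $T^{k-1}HT^{k-1}-H$ has rank at most $k-1$. A unit vector $v$ in its null space satisfies $v^THv\le9^{-(k-1)}$. So $\|X\|=\|H^{-1}\|\ge3^{\ell-2}$.

For the upper bound, let $v\in\R^k$ be any unit vector. Then $v^THv=2\eta^2$, where $\eta$ is the norm in $L^2(0,\infty)$ of $f(t):=e_1^TVe^{t\Lambda}\Lambda^{-1}v$. Put $N:=I-F$ and $w:=V(I-\Lambda)^{-\ell}\Lambda^{-1}v$, so that $\|w\|\ge4^{-\ell}/3$. Each function $e^{-t}t^j/j!$ has norm at most one in $L^2(0,\infty)$. Thus
\[
|e_1^TN^{\ell-1-j}w|=\Bigl|\int_0^\infty f(t)\,\frac{e^{-t}t^j}{j!}\,dt\Bigr|\le\eta\qquad(0\le j<\ell).
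\]
Let $a_0:=0$ and $a_p:=\max_{0\le i\le\ell-p}|e_p^TN^iw|$ for $1\le p\le\ell$, so that $a_1\le\eta$. The diagonal entries of $N$ are $0$ or $1$, and the entries next to them have modulus $1$ or $2$. Solving
\[
e_p^TN=N_{p,p-1}e_{p-1}^T+N_{pp}e_p^T+N_{p,p+1}e_{p+1}^T
\]
for $e_{p+1}^T$ gives $a_{p+1}\le2a_p+2a_{p-1}$. Hence $a_p\le3^{p-1}\eta$, and $\|w\|\le\sum_pa_p\le3^\ell\eta/2$. It follows that $v^THv\ge\frac89\,144^{-\ell}$, which proves \eqref{two}.

Finally, take direct sums of $s$ copies of $A$ and of $Q$. The resulting instance has order $n=s\ell$ and $\rank S=s$, and it still lies outside $\Z(A)$. Its unique solution is the direct sum of $s$ copies of $X$, so \eqref{two} holds with $\ell=n/s$. For $\ell\ge36$, the hypotheses of Theorem \ref{lower} hold with $\theta=1/6$ and $\sigma=1$. Thus the order $n/s$ of the exponent in that theorem cannot be increased. We have not proved a matching upper bound for the random instances of Theorem \ref{random}.
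\end{example}

\end{document}
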